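# Maximum Flow Without Distance Labels: Capacity Scaling and a Round-Robin Walk

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the two-phase capacity scaling algorithm of Sedeño-Noda and González-Martín, distance labels steer a single packet of flow through the residual network. We ask what happens when the labels are deleted and each node offers the packet to its arcs in cyclic order. This walk always reaches a maximum flow, but may take exponential time. Suppose that the network has $m$ edges, that more than $g$ packets remain to be sent, where $1\le g\le m$, and that every nonempty node set avoiding both terminals has an outgoing capacity of at least $g$ packets. We prove that the worst-case time for the next augmentation is between $2^{\Omega(m/g)}$ and $m^{O(m/g)}$. Capacity scaling avoids the slow augmentations. With an uncapacitated arc to the source added at each nonterminal node, and with a final rounding and flow decomposition, the walk finds a maximum flow in $O(nm^2\log(mU))$ time on $n$ nodes with integer capacities at most $U$.

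## 1. INTRODUCTION

Polynomial maximum flow algorithms use some information to decide where flow should go, such as the result of a search, a distance label or a potential. Table 1 gives some examples.

The algorithm of Sedeño-Noda and González-Martín [13] has an unusual feature. In its first phase it sends exactly $\Delta$ units along an arc at the moment it advances, and sends them back when it retreats. Both operations thus move one packet across one residual arc. The first phase is a walk, and the labels serve only to steer and stop it.

This suggests a question that we have not found in the literature: **are the labels needed?** We keep the packet and the current-arc pointers, and we delete the labels. The node holding the packet examines its current arc, sends the packet along it if there is room, and in either case moves its pointer to the next arc.

The answer depends on the *gap*, which is the number of packets still needed to reach a maximum flow.

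1. While the gap is positive, the packet reaches the sink (Lemma 2).
2. Suppose the gap exceeds $g$, where $1\le g\le m$, and every nonempty node set avoiding the terminals can send out $g$ packets. Then the packet reaches the sink in $m^{O(m/g)}$ steps (Theorem 2), and it may need $2^{\Omega(m/g)}$ steps (Theorem 3). The worst case is therefore polynomial for $g\ge\varepsilon m$ with $\varepsilon>0$ fixed, and superpolynomial for $g=o(m/\log m)$.
3. The condition on node sets can be enforced by adding arcs that lead back to the source. Halving the packet size at regular intervals then gives a polynomial algorithm (Theorem 1). In this sense scaling can replace the labels.

**Table 1.** What directs the flow in some maximum flow algorithms.

| Authors (year) | Flow is directed by | Running time |
|---|---|---|
| Edmonds and Karp (1972) [7] | breadth-first search | $O(nm^2)$ |
| Goldberg and Tarjan (1988) [9] | distance labels | $O(nm\log(n^2/m))$ |
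| Ahuja and Orlin (1991) [2] | distance labels | $O(nm\log U)$ |
| Sedeño-Noda and González-Martín (2000) [13] | labels, then depth-first search | $O(nm\log(U/n))$ |
| Chen et al. (2022) [5] | interior point method | $m^{1+o(1)}\log U$ |
| This paper | cyclic order of the arcs | $O(nm^2\log(mU))$ |

We claim no speed record: [5] is much faster, and a recent preprint of Wice [15] gives near-linear expected time. Our results concern how little guidance an augmenting path method needs.

When no arc is ever saturated, our walk is the rotor-router of Priezzhev et al. [11]. Yanovski, Wagner, and Bruckstein [16] showed that it covers an undirected graph of diameter $D$ in $O(mD)$ steps; see Holroyd et al. [10] for a survey. That theory assumes a fixed set of available arcs, whereas our walk opens and closes arcs as it moves.

Unguided *random* walks have been analyzed for matchings. Goel, Kapralov, and Khanna [8] use them to find augmenting paths in regular bipartite graphs, in expected time inversely proportional to the gap. Sasaki and Hajek [12] show that simulated annealing finds nearly maximum matchings in polynomial time, but may need exponential time for maximum ones. Our bounds are deterministic, allow general capacities, and hold for every initial position of the pointers.

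The local flow algorithms of Awerbuch and Leighton [3] and of Tarjan et al. [14] also avoid distance labels, but they compare the amounts stored at the two ends of an arc. From [3] we borrow the general idea of combining a quadratic potential with a comparison flow that has some slack.

Section 2 defines the walk, Section 3 presents the scaling algorithm, and Section 4 analyzes it. Section 5 bounds the time of an augmentation in terms of the gap, and Section 6 contains some final comments.

## 2. NOTATION AND DEFINITIONS

The network has a node set $V$ of size $n$, a source $s$, a sink $t$, and $m$ edges. It is connected when directions are ignored. Parallel edges are allowed and loops are not. Each edge consists of two opposite *arcs* $e$ and $\bar e$, with nonnegative integer capacities $u_e$ and $u_{\bar e}$. A directed edge has $u_{\bar e}=0$, and an undirected edge has $u_{\bar e}=u_e$. The largest input capacity is $U\ge1$.

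The list $A(i)$ contains all the arcs leaving $i$, including those of capacity zero, in a fixed order. We write $\deg(i)=|A(i)|$ and $\operatorname{vol}(S)=\sum_{i\in S}\deg(i)$, so that $\operatorname{vol}(V)=2m$.

All vectors on the arcs are antisymmetric: $x_{\bar e}=-x_e$. We put $\partial x(i)=\sum_{e\in A(i)}x_e$, and $\|x\|^2$ is the sum of $x_e^2$ over one arc of each edge. A vector $x$ is *feasible* if $x_e\le u_e$ for every arc, and its residual capacities are $r_e=u_e-x_e$. A *flow* is a feasible vector with $\partial x(i)=0$ for $i\ne s,t$. Its value is $f=\partial x(s)$, the maximum value is $f^*$, and its *gap* is $f^*-f$.

Let $u[S]$ and $r[S]$ be the total capacity and the total residual capacity of the arcs leaving $S$. We define

$$\kappa=\min\{u[S]:\ \emptyset\ne S\subseteq V\setminus\{s,t\}\},$$

with $\kappa=\infty$ if $n=2$. In an undirected network, $\kappa$ is at least the smallest capacity.

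A *return arc* is a directed edge $(i,s)$ of infinite capacity. Adding one for each $i\ne s,t$ makes $\kappa=\infty$. It does not change $f^*$, because no return arc leaves a set containing $s$.

We use the following standard consequence of the maximum-flow minimum-cut theorem.

**LEMMA 1:** Let $x$ be a feasible integer vector and let $W\subseteq V\setminus\{t\}$. Let $b_i\ge0$, $i\in W$, be integers with sum $B$, such that $\sum_{i\in S}b_i\le r[S]$ for all $S\subseteq W$. Then there is an integer vector $z$ such that $x+z$ is feasible, $\partial z(i)=b_i$ for $i\in W$, no arc entering $W$ has $z_e>0$, and $\|z\|^2\le nB^2$.

**PROOF:** In the residual network, contract $V\setminus W$ to a sink, and join a new source to each $i\in W$ by an arc of capacity $b_i$. Every cut has capacity at least $B$. Hence there are $B$ simple paths from $W$ to $V\setminus W$ that together respect the residual capacities, with $b_i$ of them starting at $i$. Their sum $z$ satisfies $|z_e|\le B$, and the sum of $|z_e|$ over the edges is at most $nB$. $\square$

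### 2.1. The Packet Walk

Each node has a *current arc*, which is initially arbitrary. The packet has size $\Delta$ and is located at node $p$. Initially $x$ is a flow and $p=s$. As in [13], SendFlow$(e,\Delta)$ subtracts $\Delta$ from $r_e$ and adds $\Delta$ to $r_{\bar e}$. The walk repeats the following procedure.

```
Procedure Step(Δ);
  begin
    let e = (p, j) be the current arc of p;
    make the cyclically next arc of A(p) current;
    if r_e ≥ Δ then
      begin
        SendFlow(e, Δ);
        if j = t then p := s else p := j
      end
  end
```

We say that the step is *performed at* the tail of $e$ and *examines* $e$. A *trip* consists of the steps from the release of a packet at $s$ to its arrival at $t$. Each trip raises the flow value by $\Delta$. A *stretch* is a sequence of consecutive steps of one trip, and its *support* is the set of nodes at which those steps are performed.

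If all the $x_e$ are multiples of $\Delta$, we can measure flow in packets and replace $u_e$ by $\lfloor u_e/\Delta\rfloor$ without changing the walk. Therefore, **except in the scaling algorithm, we assume that $\Delta=1$ and that $x$ is integer.**

Consider a trip that starts from a flow of value $f$. Put $c_s=f+1$ and $c_i=0$ for $i\ne s,t$. Before each step of the trip, for $i\ne t$ and $S\subseteq V\setminus\{t\}$,

$$\partial x(i)=c_i-[p=i],\qquad r[S]=u[S]-(f+1)[s\in S]+[p\in S].\tag{1}$$

Here a bracketed condition is 1 if it is true and 0 otherwise. After the last step, $\partial x(i)=c_i$.

**LEMMA 2:** A trip that starts with a positive gap ends after fewer than $\prod_{i\ne t}(\deg(i)+1)$ steps.

**PROOF:** We show by induction on $|W|$ that a stretch with support $W$ has fewer than $\prod_{i\in W}(\deg(i)+1)$ steps. This is clear for $W=\emptyset$.

Otherwise $p\in W$ at the start of the stretch. If $s\in W$ then $u[W]\ge f^*\ge f+1$, so (1) gives $r[W]\ge1$ whether or not $s\in W$. Choose an arc $e$ from some $i\in W$ to $V\setminus W$ with $r_e\ge1$. Its flow does not change until it is examined, and the step that examines it takes the packet out of $W$. Only the last step can do this, so at most $\deg(i)$ steps are performed at $i$.

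These steps separate the others into at most $\deg(i)+1$ stretches with supports in $W\setminus\{i\}$. The induction hypothesis gives the bound. $\square$

## 3. LABEL-FREE CAPACITY SCALING ALGORITHM

Each scaling phase runs the walk for a fixed number of steps. It does not try to exhaust the augmenting paths of capacity $\Delta$, since by Theorem 3 this could take exponential time. When the steps run out, the packet goes back to the source along a return arc.

```
Algorithm Label-free capacity scaling;
  begin
    add the return arcs, and let M be the resulting number of edges;
    x := 0;  p := s;  Δ := 2^(⌈log U⌉ + 1);
    repeat
      Δ := Δ/2;
      for k := 1 to 196nM² + 2M do Step(Δ);
      if p ≠ s then
        begin SendFlow(return arc of p, Δ);  p := s end
    until 7MΔ < 1;
    Clean_Up
  end
```

Procedure Clean_Up consists of two standard operations.

First, it rounds the flow by Euler partitions, as in Cohen [6]. For $\delta=\Delta,2\Delta,\dots,1/2$, call an edge *odd* if its flow is an odd multiple of $\delta$. Every node other than $s$ and $t$ meets an even number of odd edges. The odd edges therefore split into closed trails and at most one trail from $s$ to $t$, and we send $\delta$ units along each trail. The flow stays feasible, because finite capacities are even multiples of $\delta$. Its value does not decrease, and all its entries become multiples of $2\delta$. Each value of $\delta$ takes $O(m)$ time.

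Second, it decomposes the flow into simple $s$-$t$ paths and cycles in $O(nm)$ time [1], and discards the cycles. A simple path starting at $s$ uses no return arc, so the result is a flow of the same value in the original network.

## 4. COMPLEXITY OF THE LABEL-FREE CAPACITY SCALING ALGORITHM

We compare the walk with a process in which a node uses all its arcs at once. This process is a capacitated form of the firing operation of Björner, Lovász, and Shor [4], and it is used only in the analysis.

Fix a starting moment. From then on, divide the steps performed at each node $i$ into *rounds* of $\deg(i)$ steps. A round examines each arc of $A(i)$ once. The *shadow* $y$ is a feasible vector that is initially equal to $x$. Immediately after each round of $i$, node $i$ *fires*: it increases $y_e$ by 1 on every arc $e\in A(i)$ with $y_e<u_e$. We say that these arcs are *used* by the firing.

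**LEMMA 3:** At all times $|x_e-y_e|\le2$ for every arc $e$. Hence $|\partial x(i)-\partial y(i)|\le2\deg(i)$ for every node $i$.

**PROOF:** Let $\alpha_e=1$ if $e$ has been examined since its tail last fired (or since the start, if its tail has not fired), and let $\alpha_e=0$ otherwise. Put

$$\eta_e=x_e-y_e-\alpha_e+\alpha_{\bar e}.$$

It suffices to show that $|\eta_e|\le1$. Initially $\eta_e=0$. Since $\eta_{\bar e}=-\eta_e$, we need only consider events at the tail of $e$.

When $e$ is examined, $\alpha_e$ changes from 0 to 1. If the packet is sent, $\eta_e$ is unchanged. Otherwise $x_e=u_e\ge y_e$, so $\eta_e$ decreases to a value that is at least $-1$.

When the tail fires, $\alpha_e$ changes from 1 to 0. If $e$ is used, $\eta_e$ is unchanged. Otherwise $y_e=u_e\ge x_e$, so $\eta_e$ increases to a value that is at most $1$. $\square$

**LEMMA 4:** Let $w$ be a fixed feasible vector and let $z=w-y$. Suppose that $i$ fires and uses $k$ arcs, and let $\sigma=\partial z(i)$ just before the firing. Then $\partial z(i)$ decreases by $k$, and $\|z\|^2$ changes by at most $k-2\sigma$.

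**PROOF:** An unused arc $e\in A(i)$ has $y_e=u_e\ge w_e$, so $z_e\le0$. The sum of $z_e$ over the used arcs is therefore at least $\sigma$. On each used arc $z_e$ decreases by 1, which changes $\|z\|^2$ by $1-2z_e$. $\square$

**LEMMA 5:** Suppose that $\kappa\ge6m$ and that the walk starts from a flow with gap $R$. Then the gap is at most $6m$ after at most $nR^2+2m$ steps.

**PROOF:** Assume $R>6m$. Put $b_i=3\deg(i)$ for $i\ne s,t$, and choose $b_s$ so that the sum of the $b_i$ is $R$. Then $b_s\ge R-6m+3\deg(s)>0$.

A nonempty set $S\subseteq V\setminus\{t\}$ has $r[S]\ge R$ if $s\in S$, and $r[S]\ge\kappa\ge6m$ otherwise. Thus Lemma 1 applies with $W=V\setminus\{t\}$. Fix $w=x+z$, and start the shadow. We have

$$\partial w(i)=3\deg(i)\quad(i\ne s,t),\qquad \partial w(s)\ge f^*-6m+3\deg(s).$$

Consider any trip that starts with a gap greater than $6m$. Before and after each of its steps, (1) gives $\partial x(s)\le f^*-6m$ and $\partial x(i)\le0$ for $i\ne s,t$. By Lemma 3, the vector $z=w-y$ then satisfies $\partial z(i)\ge\deg(i)$ for all $i\ne t$.

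By Lemma 4, each firing of $i$ lowers $\|z\|^2$ by at least $\deg(i)$, which is the number of steps in the round. Initially $\|z\|^2\le nR^2$. So the completed rounds contain at most $nR^2$ steps, and the incomplete rounds contain fewer than $2m$. $\square$

**THEOREM 1:** For every network with integer capacities at most $U$, and for every order of the adjacency lists and choice of initial current arcs, the label-free capacity scaling algorithm finds a maximum flow in $O(nm^2\log(mU))$ time.

**PROOF:** We show by induction that each phase ends with a flow satisfying $f^*-f\le7M\Delta$.

At the start of a phase, $f^*-f\le14M\Delta$. For the first phase this holds because $f^*\le mU\le M\Delta$, and for the others it is the induction hypothesis. All arc flows are multiples of $\Delta$. Rounding the capacities down to multiples of $\Delta$ lowers the maximum flow value by at most $M\Delta$.

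Apply Lemma 5 to the rounded network, measured in packets. It has $M$ edges, $\kappa=\infty$ and $R\le14M$. Within $196nM^2+2M$ steps, the value delivered to $t$ reaches $f^*-7M\Delta$. It never decreases, because no step is performed at $t$. Sending the last packet along a return arc restores flow conservation, which completes the induction.

After the last phase $f>f^*-1$, so Clean_Up returns an integer flow of value $f^*$. There are $O(\log(mU))$ phases, $M\le2m$, and each step takes $O(1)$ time. $\square$

## 5. COMPLEXITY OF THE LAST AUGMENTATIONS

The proof of Lemma 5 gives each node a supply proportional to its degree, which is impossible when the gap is much smaller than $m$. In that case we let the supplies move during the walk. They settle on nodes that perform few steps, and no node can collect much more than its degree. The slow nodes must therefore have a large volume.

**LEMMA 6:** Let $g\ge1$ be an integer with $\kappa\ge g$, and consider a trip that starts with a gap greater than $g$. Any stretch of this trip, with support $W\ne\emptyset$, can be cut into at most $ng^2+1$ consecutive blocks with the following property. For each block there is a set $Z\subseteq W$ such that

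- $Z=W$ or $\operatorname{vol}(Z)\ge g/7$, and
- apart from the final step of the block, fewer than $2m$ of its steps are performed in $Z$.

**PROOF:** Start the shadow at the beginning of the stretch, and follow it up to, but not including, the last step. In this period the packet moves only inside $W$. A node that fires has examined all its arcs leaving $W$ without sending the packet, so those arcs are saturated. Hence neither $x$ nor $y$ changes on an edge with an end outside $W$.

Choose integers $0\le b_i\le4\deg(i)$, $i\in W$, with sum $B=\min\{g,4\operatorname{vol}(W)\}$. By (1), $r[S]\ge g$ for every nonempty $S\subseteq W$. Lemma 1 therefore gives a feasible integer vector $w$ such that $z=w-y$ has $\partial z(i)=b_i$ on $W$ and $\|z\|^2\le ng^2$.

We will modify $w$ at the firings. We always write $z=w-y$ and $\sigma_i=\partial z(i)$, and we call an arc *positive* if $z_e>0$. We maintain four properties.

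(a) The vector $w$ is feasible, and $z$ changes only on edges inside $W$. Hence no positive arc enters $W$, and $\sum_{i\in W}\sigma_i=B$.

(b) After each firing has been processed, $\sigma_i\ge0$ for all $i\in W$.

(c) The value $\partial w(i)$ increases only at a firing of $i$ whose processing ends with $\sigma_i=0$.

(d) Processing a firing of $i$ either leaves $z$ unchanged or lowers $\|z\|^2$ by at least 1. It does the latter whenever $\sigma_i>0$ before the firing.

*Repairing a node.* Suppose that $\sigma_i<0$. Let $Q$ be the set of nodes from which $i$ can be reached along positive arcs, including $i$ itself. By (a), $Q\subseteq W$. No positive arc enters $Q$, so $\sum_{j\in Q}\sigma_j\ge0$, and some $j\in Q$ has $\sigma_j>0$. Subtract from $w$ one unit along a simple path of positive arcs from $j$ to $i$.

This keeps $w$ feasible, since each changed entry moves toward the corresponding entry of $y$. It lowers $\|z\|^2$ by at least 1. It lowers $\sigma_j$ and $\partial w(j)$ by 1, and raises $\sigma_i$ and $\partial w(i)$ by 1. To *repair* $i$ is to repeat this operation while $\sigma_i<0$.

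*Processing a firing of $i$.* Let $\sigma$ be the value of $\sigma_i$ before the firing, and let $k$ be the number of arcs used.

If $\sigma\ge1$, we keep $w$ fixed during the firing and then repair $i$. The repair takes $\max\{0,k-\sigma\}$ operations. By Lemma 4, the total change in $\|z\|^2$ is at most

$$k-2\sigma-\max\{0,k-\sigma\}=\min\{k,\sigma\}-2\sigma\le-1 .$$

If $\sigma=0$, then on each used arc that was not positive we increase $w_e$ together with $y_e$. This leaves $z_e$ unchanged, and it keeps $w$ feasible because $w_e\le y_e$. On each used positive arc, $z_e$ moves one unit toward zero. We then repair $i$, ending with $\sigma_i=0$. If no used arc was positive, $z$ is unchanged, and otherwise $\|z\|^2$ has decreased.

In both cases, at nodes $j\ne i$, the value $\partial w(j)$ does not increase, and $\sigma_j$ decreases only in a repair operation that starts with $\sigma_j>0$. Thus (a)–(d) hold.

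*The nodes with positive supply.* By (1) and Lemma 3, every $i\in W$ satisfies

$$c_i-1-2\deg(i)\le\partial y(i)\le c_i+2\deg(i).\tag{2}$$

Initially $\partial w(i)\le c_i+4\deg(i)$. By (c), after any increase we have $\partial w(i)=\partial y(i)\le c_i+2\deg(i)$. So the initial bound persists, and (2) gives

$$\sigma_i\le6\deg(i)+1\le7\deg(i).$$

Let $Z=\{i\in W:\sigma_i>0\}$. If $B=g$, then (a) and (b) give $\operatorname{vol}(Z)\ge g/7$.

If $B<g$, then $b_i=4\deg(i)$ for all $i\in W$, so initially $\partial w(i)\ge c_i-1+4\deg(i)$. As long as $w$ is unchanged, (2) gives $\sigma_i\ge2\deg(i)-1\ge1$, both before and after each firing. Hence $w$ is never modified, and $Z=W$ throughout.

*The blocks.* Cut the stretch after every step whose firing changes $z$. By (d), there are at most $ng^2+1$ blocks. Within a block, $Z$ is constant until the final step. Again by (d), no node of $Z$ completes a round before that step. So at most $\sum_{i\in Z}(\deg(i)-1)<2m$ of the other steps are performed in $Z$. $\square$

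**THEOREM 2:** Let $g\ge1$ be an integer with $\kappa\ge g$. Every trip that starts with a gap greater than $g$ has fewer than

$$(4mng^2)^{\lceil14m/g\rceil}$$

steps. For $g\le m$ this is $m^{O(m/g)}$.

**PROOF:** Let $L(v)$ be the greatest length of a stretch of the trip whose support has volume at most $v$, with $L(v)=0$ for $v<1$. It is finite by Lemma 2.

Apply Lemma 6 to such a stretch. From each block, delete the final step and the steps performed in $Z$. At most $2m$ steps are deleted, and at most $2m$ stretches remain. Their supports lie in $W\setminus Z$, which is empty or has volume at most $v-g/7$. Therefore

$$L(v)\le2m(ng^2+1)\bigl(L(v-g/7)+1\bigr).$$

Since $n\ge2$, it follows that $L(v)+1\le4mng^2\bigl(L(v-g/7)+1\bigr)$. The whole trip has at most $L(2m)$ steps. Applying the last inequality $\lceil14m/g\rceil$ times gives the result. $\square$

We now show that the exponent is correct up to a logarithmic factor. Given integers $g\ge0$, $q\ge3$, $k\ge1$ and $C\ge1$, define a network as follows.

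- The nodes are $s=v_0,v_1,\dots,v_k$ and $t$.
- For $0\le j<k$, nodes $v_j$ and $v_{j+1}$ are joined by a bundle of $d=q(g+4)$ undirected edges of capacity $C$. The bundle is divided into groups $1,\dots,q$ of $g+4$ edges each.
- The arcs of this bundle appear in $A(v_j)$ in increasing order of group, and in $A(v_{j+1})$ in decreasing order of group.
- An undirected edge of capacity $Cd$ joins $v_k$ to $t$, and its arc is last in $A(v_k)$.

This network has $m=kq(g+4)+1$, $f^*=Cd$ and $\kappa\ge Cd>g$.

**THEOREM 3:** In this network, with or without return arcs, and for any initial current arcs, the three trips that reduce the gap from $g+3$ to $g$ take at least $(q-1)^k$ steps in total.

**PROOF:** Fix $j<k$, and call the arcs from $v_j$ to $v_{j+1}$ *forward*. During the three trips, the net flow out of $\{v_0,\dots,v_j\}$ is at least $f^*-g-3$, by (1). Any arc leaving this set that is not forward is the reverse of a return arc, and its flow is at most zero. So the forward arcs always have total residual capacity at most $g+3$.

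Let $e$ be a forward arc. Just after $v_{j+1}$ examines $\bar e$ we have $r_e\ge1$, because either the packet was sent along $\bar e$ or $r_e=2C$. This remains true until $v_j$ examines $e$. Consequently, while $v_{j+1}$ goes through the $g+4$ arcs of one group, $v_j$ must examine an arc of the same group.

During one complete pass of $v_{j+1}$ through its list, $v_j$ therefore examines arcs of the groups $q,q-1,\dots,1$, in this order. To do so, it must examine the last arc of its own list at least $q-1$ times.

Let $N_j$ be the number of times that $v_j$ examines the last arc of its list during the three trips. Node $v_{j+1}$ makes at least $N_{j+1}-1$ complete passes, so $N_j\ge(q-1)(N_{j+1}-1)$. Since $q\ge3$, this implies

$$N_j-2\ge(q-1)(N_{j+1}-2).$$

Three packets are delivered, so $N_k\ge3$. Hence $N_0\ge(q-1)^k$. $\square$

By Lemma 2, a walk started from the zero flow does perform these three trips. For $q=3$, one of them satisfies the hypotheses of Theorem 2 and takes at least $\frac13\,2^{(m-1)/(3g+12)}$ steps. The bound does not depend on $C$, so smaller packets do not remove the difficulty. For $g=0$ the theorem gives $2^{\Omega(n\log(m/n))}$ steps, which matches the order of the exponent in Lemma 2.

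The hypothesis on $\kappa$ cannot be omitted from Lemma 5 or Theorem 2. Take the network above with $g=0$ and no return arcs. Give the forward arcs capacity 0 and their reverses capacity 1, move the source to $v_k$, and give the edge to $t$ an arbitrarily large capacity. By (1), the forward arcs of a bundle have total residual capacity at most 1. It is still true that $r_e\ge1$ after $\bar e$ is examined. The same proof shows that any three consecutive trips take at least $(q-1)^k$ steps, however large the gap is.

## 6. SUMMARY

We have studied the packet walk of [13] with its distance labels replaced by round-robin pointers. The walk remains correct. If $\kappa\ge g$ and the gap exceeds $g$, where $1\le g\le m$, the worst-case length of a trip is between $2^{\Omega(m/g)}$ and $m^{O(m/g)}$. With return arcs, scaling allows every phase to end before the slow trips matter, and a maximum flow is obtained in $O(nm^2\log(mU))$ time.

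A factor of $\log m$ separates the two exponents, and we do not know which of them is correct. In particular, we have located the gap at which trips become polynomial only between the orders $m/\log m$ and $m$. We also do not know whether some other rule that uses only pointers and residual capacities can attain the $O(nm\log(U/n))$ bound of [13].
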